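# The price of marginal stability for geostatistical compositional data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A continuous, reflexive and marginally stable mean of compositions with at least three parts must be a weighted arithmetic mean with the same weights for all parts. This paper determines how much variance this restriction can cost, relative to cokriging of the mean, in the worst case over $n$ sites in $\mathbb R^d$. We consider linear models of coregionalization whose structures are scale mixtures of ball-overlap covariances, such as the nugget effect, the exponential model and, for $d\le3$, the spherical model. For fixed $d$ and isotropic structures, the worst ratio of total variances is asymptotic to $\sqrt{2n/27}$. This guarantee is achieved by explicit positive weights that depend only on the sites. When each structure has its own geometric anisotropy, the worst ratio is asymptotic to $n/8$ in the plane and to $4n/27$ for $d\geq3$. The same expressions give the largest possible gain of cokriging over separate kriging of the means of the parts.

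## 1 Introduction

This paper concerns the estimation of the mean of a regionalized composition. A mean is *marginally stable* if the value it reports for one part does not depend on how the remainder is divided among the other parts. Allard and Marchant (2018) showed that this property, together with reflexivity and continuity, leaves only the weighted arithmetic means whose weights are common to all parts. Cokriging of the mean has this form under a proportional covariance model, but in general it does not. They observed that the practitioner must then give up either the axiom or efficiency. They did not quantify the loss.

A small example shows that it can be substantial. Take 400 sites, of which 19 are isolated and 381 form a very tight cluster. Suppose that one part is a pure nugget effect, while another is perfectly correlated within the cluster and uncorrelated otherwise. Let a mean give total weight $x$ to the cluster. Its variance is at least $400(1-x)^2/19$ times the kriging variance for the first part, and at least $20x^2$ times the kriging variance for the second. Whatever $x$ is, one of these factors is at least 5. The sample mean loses a factor of about 18.

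How large can the unavoidable loss be? Which weights keep it smallest? Is it necessary to know the covariance model in order to find them?

Earlier work treats neighboring questions. Helterbrand and Cressie (1994) and Wackernagel (2003) give conditions under which cokriging reduces to kriging. Zhang and Cai (2015) ask how much cokriging can gain, and compute the gain for a proportional exponential model with unequal sampling. Chen, Fan and Wang (2026) bound prediction gains for finite designs, mainly for proportional models with variables observed at different sites. Compositional data are in the complementary situation: all parts share the same sites, and the gain comes from non-proportionality. The bounds of Bloomfield and Watson (1975) and Knott (1975) for least squares depend on a condition number, which is unbounded over clustered designs. Cell declustering (Journel, 1983) produces weights for one chosen scale, as does the maximization of diversity (Leinster and Meckes, 2016). Here a single set of weights must serve all scales and compete with cokriging. We know of no earlier sharp bound for this problem.

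Our first result concerns isotropic nested models built from scale mixtures of ball-overlap covariances. The worst loss is asymptotic to $\sqrt{2n/27}$, and it can be guaranteed without fitting any model. Our second result is that the worst loss becomes linear in $n$ when $d\ge2$ and the structures have different anisotropies. The constant is again determined exactly.

Section 2 recalls the axioms and defines the loss. Sections 3 and 4 treat isotropic and anisotropic models, and Section 5 discusses the results. Proofs are given in the Appendices.

## 2 A primer on marginally stable means and nested models

### 2.1 Marginally stable means

Let $\mathbb S^{p-1}$ be the simplex of compositions with $p$ parts. Consider a map $M:(\mathbb S^{p-1})^n\to\mathbb R^p$ whose components add up to one, and the following axioms.

- **C1** *Reflexivity:* $M(x,\dots,x)=x$.
- **C2** *Marginal stability:* the $l$th component of $M(x_1,\dots,x_n)$ depends only on $x_1^l,\dots,x_n^l$.
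- **C3** *Continuity:* $M$ is continuous.

**Theorem 1 (Allard and Marchant, 2018).** *Let $p\ge3$ and $n\ge2$. Then C1–C3 hold if and only if $M=\sum_i\lambda_ix_i$ for real weights with $\sum_i\lambda_i=1$. The map takes its values in the simplex if and only if the weights are nonnegative.*

Closely related characterizations are known for the pooling of probabilities (Aczél and Wagner, 1980; McConway, 1981). Theorem 1 is the only result of Allard and Marchant that we use.

### 2.2 Covariance models

Let $\mathcal B(s,r)$ be the closed ball of $\mathbb R^d$ with center $s$ and radius $r$. The ball-overlap correlation function with range $r>0$ is

$$\kappa_r(h)=\frac{\operatorname{vol}\{\mathcal B(0,r/2)\cap\mathcal B(h,r/2)\}}{\operatorname{vol}\mathcal B(0,r/2)},$$

and $\kappa_0$ denotes the nugget effect. Let $\mathcal H_d$ be the class of mixtures $\int_{[0,\infty)}\kappa_r\,dF(r)$, where $F$ is a probability measure. It contains the exponential model in every dimension and the spherical model for $d\le3$ (Gneiting, 1999).

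We consider nonzero linear models of coregionalization

$$C(h)=\sum_{u=1}^U B_u\,\rho_u(A_uh),\qquad \rho_u\in\mathcal H_d,$$

where $U$ is arbitrary, the $p\times p$ matrices $B_u$ are positive semidefinite, and the $d\times d$ matrices $A_u$ are invertible. This class is denoted by $\mathcal A_d$. The isotropic subclass, in which every $A_u$ is the identity, is denoted by $\mathcal I_d$. An anisotropy shared by all structures reduces to $\mathcal I_d$ by a change of coordinates.

### 2.3 The price of the axioms

Let $X$ be a second-order stationary random field with values in $\mathbb S^{p-1}$, observed at $n\ge3$ distinct sites $s_1,\dots,s_n$. For $\lambda\in\mathbb R^n$ with $\mathbf 1^\top\lambda=1$, let $V_\lambda$ be the covariance matrix of $\sum_i\lambda_iX(s_i)$. The covariance matrix $V_{CK}$ of cokriging of the mean is given by

$$c^\top V_{CK}\,c=\min\Big\{\operatorname{Var}\sum_i w_i^\top X(s_i)\;:\;w_i\in\mathbb R^p,\ \sum_iw_i=c\Big\},\qquad c\in\mathbb R^p. \tag{1}$$

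Separate kriging of the mean of part $l$ has variance $v_l=\min_\lambda(V_\lambda)_{ll}$.

Like Allard and Marchant, we measure precision by the trace. For a class $\mathcal C$ of models, put

$$P_n(\mathcal C)=\sup\ \min_{\lambda}\frac{\operatorname{tr}V_\lambda}{\operatorname{tr}V_{CK}},\qquad P'_n(\mathcal C)=\sup\ \frac{v_1+\dots+v_p}{\operatorname{tr}V_{CK}}.$$

The suprema run over all sets of $n$ sites and all $\mathbb S^{p-1}$-valued fields with covariance in $\mathcal C$. By Theorem 1, $P_n$ is the price of C1–C3 for someone who knows the model and may use negative weights. The quantity $P_n'$ allows different weights for different parts, so $P'_n\le P_n$.

We write $V\preceq V'$ when $V'-V$ is positive semidefinite. In asymptotic statements $d$ is fixed, and the error terms are uniform in the sites, the model and $p$.

## 3 The price for isotropic models

### 3.1 Weights that do not depend on the model

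Number the sites in *farthest-point order* (Gonzalez, 1985): $s_1$ is arbitrary, and $s_i$ is a site farthest from $\{s_1,\dots,s_{i-1}\}$. This order is familiar in spatial statistics from likelihood approximations (Guinness, 2018). Define

$$a=\sqrt{3n/8},\qquad g(x)=\min\{1,(a/x)^{3/2}\},\qquad \lambda_i^*=\frac{g(i)}{g(1)+\dots+g(n)}. \tag{2}$$

The first $\lfloor a\rfloor$ sites thus receive equal weights, and the later weights decay like $i^{-3/2}$. Since the weights are positive, the resulting mean always lies in the simplex.

**Theorem 2 (Isotropic models).** *Let $d\ge1$, $p\ge3$ and $n\ge3$. There are numbers*

$$K_n=\sqrt{2n/27}\,\big\{1+O\big(n^{-1/(8d+4)}\big)\big\},$$

*depending only on $n$ and $d$, such that the following hold.*

*A) For every set of $n$ sites and every model in $\mathcal I_d$,*
$$V_{\lambda^*}\preceq K_nV_{CK}.$$

*B) The prices satisfy*
$$\sqrt{2n/27}\le P'_n(\mathcal I_d)\le P_n(\mathcal I_d)\le K_n.$$

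Part A is a matrix inequality, so it covers all parts, amalgamations and linear contrasts at once. Part B shows that knowledge of the model cannot improve the leading constant.

The proof, in Appendix A, rests on a competition between two errors. If a structure distinguishes about $k$ sites, the weight placed after rank $k$ may behave as a single observation. This favors rapid decay, whereas a nugget effect favors equal weights. The profile (2) balances the two. For the lower bound, we construct a field with three varying parts in which one cokriging estimator is optimal for $n-1$ structures simultaneously.

### 3.2 Smoother structures

The same weights remain useful outside $\mathcal H_d$.

**Theorem 3.** *Let $\lambda^*$ and $K_n$ be as in Theorem 2.*

*A) Suppose that the covariance function of $c^\top X$ is a nonnegative, nonincreasing function of $|h|$. Then $c^\top V_{\lambda^*}c\le K_n\,c^\top V_wc$ for every probability vector $w$.*

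*B) Fix finitely many Matérn smoothness parameters. Suppose that each structure of a linear model of coregionalization either belongs to $\mathcal H_d$ or is an isotropic Matérn correlation function with one of these parameters and any range. Then $V_{\lambda^*}\preceq K\sqrt n\,V_{CK}$, where $K$ depends only on $d$ and the smoothness parameters.*

Part A includes the Gaussian covariance, but its benchmark is kriging with nonnegative weights. Part B keeps unrestricted cokriging as the benchmark, but makes no claim about the best constant. Both are proved in Appendix B.

## 4 The price for anisotropic models

When the structures measure distance differently, no single ordering suits them all. Let $\bar\lambda=\mathbf 1/n$ be the weights of the sample mean.

**Theorem 4 (Anisotropic models).** *Let $p\ge3$.*

*A) For every $d\ge1$, every set of $n$ sites and every model in $\mathcal A_d$,*
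$$V_{\bar\lambda}\preceq\{4/27+o(1)\}\,n\,V_{CK}.$$
*The constant cannot be lowered, even for a single isotropic structure.*

*B) The prices satisfy*
$$\lim_{n\to\infty}\frac{P_n(\mathcal A_d)}n=\lim_{n\to\infty}\frac{P'_n(\mathcal A_d)}n=\begin{cases}1/8,& d=2,\\ 4/27,& d\ge3.\end{cases}$$

On the line, $\mathcal A_1=\mathcal I_1$ and Theorem 2 applies. For $d\geq 3$, no marginally stable mean has an asymptotically better worst case than the sample mean. In the plane one can do better, by putting half of the weight on two small sets of sites chosen according to the model. The lower bounds come from two or three orthogonal transects. The proof is in Appendix C.

## 5 Discussion

For the classes $\mathcal I_d$ and $\mathcal A_d$, three conclusions follow.

- First, under isotropy the worst loss caused by the axioms is of order $\sqrt n$. The sample mean can lose a factor of order $n$, and the weights (2) close this gap using the coordinates of the sites alone.
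- Second, differing anisotropies raise the unavoidable loss to order $n$ when $d\ge2$.
- Third, $P_n$ and $P'_n$ are asymptotically equal. In the worst case, the whole price is paid by refusing to use the other parts. The additional requirement of common weights costs nothing at leading order.

These are worst-case statements. The extremal models involve widely separated scales, and the cokriging estimators used in the lower bounds have large negative coefficients. On a particular survey the loss may be much smaller, and the weights (2) may be inferior to fitted ones. The error term in $K_n$ has not been optimized. We have not determined the best constant for smooth Matérn structures, nor the price relative to unrestricted cokriging for Gaussian structures.

## Appendix A: Proof of Theorem 2

For $\lambda\in\mathbb R^n$, write $T_k=\sum_{i>k}\lambda_i$. Call $N$ a *size bound* for a correlation matrix $R$ if

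$$(\mathbf 1^\top w)^2\le N\,w^\top Rw\qquad\text{for all }w\in\mathbb R^n.$$

### Reduction to one structure

**Lemma 1.** *Suppose that $\operatorname{Cov}\{X(s_i),X(s_{i'})\}=\sum_j(R_j)_{ii'}B_j$, where $B_j\succeq0$ and $R_j$ has size bound $N_j$. Then*

$$V_\lambda=\sum_j(\lambda^\top R_j\lambda)B_j,\qquad V_{CK}\succeq\sum_jB_j/N_j.$$

*Proof.* The identity is immediate. For the inequality, write $B_j=\sum_lb_{jl}b_{jl}^\top$. Let $W$ be the matrix with rows $w_i^\top$ from (1), so that $\mathbf 1^\top W=c^\top$. The variance in (1) is

$$\sum_{j,l}(Wb_{jl})^\top R_j(Wb_{jl})\ \ge\ \sum_{j,l}(c^\top b_{jl})^2/N_j=\sum_jc^\top B_jc/N_j.\qquad\square$$

On a finite set of sites, the nugget effect coincides with $\kappa_r$ for small $r>0$. Moreover, the barycenter of a probability measure on a bounded subset of a finite-dimensional space lies in the convex hull of that subset. Hence every model in $\mathcal A_d$ agrees on the sites with a finite sum

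$$\sum_jB_j\,\kappa_1(A_jh),\qquad B_j\succeq0,\ B_j\neq0. \tag{3}$$

For a model in $\mathcal I_d$, the $A_j$ are multiples of the identity.

Let $R(r)=[\kappa_r(s_i-s_{i'})]$ and $\omega=\operatorname{vol}\mathcal B(0,r/2)$. The function $f=\sum_iw_i1_{\mathcal B(s_i,r/2)}$ satisfies $\int f=\omega\,\mathbf 1^\top w$ and $\int f^2=\omega\,w^\top R(r)w$. By the Cauchy–Schwarz inequality, a size bound for $R(r)$ is

$$N(r)=\omega^{-1}\operatorname{vol}\bigcup_i\mathcal B(s_i,r/2)\le n. \tag{4}$$

In particular, $\operatorname{tr}V_{CK}>0$ for all the models considered.

### Farthest-point order

Let $\delta_1=\infty$ and $\delta_i=\min_{j<i}|s_i-s_j|$. This sequence is nonincreasing. For $t>0$, put $k(t)=\#\{i:\delta_i>t\}$. The first $k(t)$ sites are pairwise more than $t$ apart, and every site is within distance $t$ of one of them.

By comparison of volumes, a ball of radius $r$ contains at most $(1+2r/t)^d$ points that are pairwise more than $t$ apart. Therefore

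$$k(t)\le(1+2r/t)^d\,k(r). \tag{5}$$

The covering property also gives, for $\epsilon>0$,

$$N(r)\le(1+2\epsilon)^d\,k(\epsilon r). \tag{6}$$

For a probability vector $\lambda$, define

$$H_\lambda(r)=\sum_{i,j:\ |s_i-s_j|\le r}\lambda_i\lambda_j .$$

Since $\kappa_r\le1$ and $\kappa_r$ vanishes beyond distance $r$, we have $\lambda^\top R(r)\lambda\le H_\lambda(r)$.

**Lemma 2.** *Let $\lambda$ be a probability vector with largest entry $\lambda_{\max}$. Let $0<\epsilon\le1/2$ and $L=(1+2/\epsilon)^d$. For every $r>0$,*

$$H_\lambda(r)\le|\lambda|^2+T_{k(\epsilon r)}^2+2L\lambda_{\max}T_{k(r)}. \tag{7}$$

*Consequently,*

$$(1+2\epsilon)^dk(\epsilon r)H_\lambda(r)\le K(\lambda,\epsilon), \tag{8}$$

*where*

$$K(\lambda,\epsilon)=(1+2\epsilon)^d\Big\{\max_{1\le k\le n}k\big(|\lambda|^2+T_k^2\big)+2L^2\lambda_{\max}\max_{1\le k\le n}kT_k\Big\}.$$

*Proof.* Put $k=k(\epsilon r)$. The diagonal terms of $H_\lambda(r)$ add up to $|\lambda|^2$. The off-diagonal terms with both indices above $k$ add up to at most $T_k^2$.

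Up to symmetry, each remaining term has $i<j$, $i\le k$ and $|s_i-s_j|\le r$. Then $\delta_j\le r$, so $j>k(r)$. For each such $j$ there are at most $L$ possible indices $i$, because the first $k$ sites are more than $\epsilon r$ apart. This proves (7).

To obtain (8), multiply by $(1+2\epsilon)^dk$ and use $k\le Lk(r)$, which is (5), in the last term. $\square$

By (6) and (8),

$$N(r)\,\lambda^\top R(r)\lambda\le K(\lambda,\epsilon). \tag{9}$$

Lemma 1 now gives $V_\lambda\preceq K(\lambda,\epsilon)V_{CK}$ for every model in $\mathcal I_d$.

### Proof of A)

Note that $1\le a\le n$ and $n=8a^2/3$. Let $G=\sum_{i=1}^ng(i)$. Comparison with integrals gives

$$G\ge3a-2a^{3/2}n^{-1/2}-1=3a\{1-O(n^{-1/4})\},$$

$$\sum_{i=1}^ng(i)^2\le\frac{3a}2,\qquad \sum_{i=k+1}^ng(i)\le2a^{3/2}\big(k^{-1/2}-n^{-1/2}\big).$$

Take $\lambda=\lambda^*$ and put $x=\sqrt{k/n}\in[0,1]$. Since $3an/2=4a^3$,

$$k\big(|\lambda^*|^2+T_k^2\big)\le\frac{4a^3}{G^2}\big\{x^2+(1-x)^2\big\}\le\frac{4a}9\{1+O(n^{-1/4})\}.$$

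Here $4a/9=\sqrt{2n/27}$. We also have

$$\lambda^*_{\max}\max_kkT_k\le2a^{3/2}\sqrt n/G^2=O(n^{1/4}).$$

Hence

$$K(\lambda^*,\epsilon)\le\sqrt{2n/27}\,\{1+O(\epsilon+\epsilon^{-2d}n^{-1/4})\}.$$

Choosing $\epsilon=\frac12n^{-1/(8d+4)}$ defines $K_n$. This proves A) and the upper bound in B).

### Proof of B)

The following lemma turns limiting correlation matrices into compositional fields.

**Lemma 3.** *Consider sets of $n$ sites and finitely many structures $\kappa_1(A_uh)$, all depending on a parameter $t>0$. Suppose that their correlation matrices tend to $R_u^0$ as $t\to0$. Let $\theta_u\ge0$ be such that $S=\sum_u\theta_uR_u^0$ is positive definite. Let $\beta_u\in\mathbb R$, and let $y,z\in\mathbb R^n$ satisfy $\mathbf 1^\top y=1$ and $\mathbf 1^\top z=0$. Put*

$$\Delta_1=\min_{\mathbf 1^\top\lambda=1}\lambda^\top S\lambda,\qquad \Delta_0=\sum_u\theta_u(y+\beta_uz)^\top R_u^0(y+\beta_uz).$$

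*If $\Delta_0>0$, then $P'_n(\mathcal A_d)\ge\Delta_1/\Delta_0$ for every $p\ge3$. If the structures are isotropic, the same holds for $\mathcal I_d$.*

*Proof.* We use the classical spectral construction (Chilès and Delfiner, 2012). Let $Y_u(s)=\sqrt2\cos(\Omega_u^\top s+\Phi_u)$, where $\Omega_u$ follows the spectral measure of the $u$th structure, $\Phi_u$ is uniform on $[0,2\pi]$, and all these variables are independent. The fields $Y_u$ are bounded, centered and stationary, and they have the required correlation functions. Put

$$Z=\sum_u\sqrt{\theta_u}\,Y_u,\qquad Z'=\sum_u\beta_u\sqrt{\theta_u}\,Y_u,$$

$$X^1=\tfrac1p+\tau(Z+tZ'),\qquad X^2=\tfrac1p+\tau(-Z+tZ'),\qquad X^3=\tfrac1p-2\tau tZ',$$

and $X^l=1/p$ for $l>3$. For a small fixed $\tau>0$ and all $t\le1$, the field $X$ takes its values in the simplex. Its covariance is a linear model of coregionalization with the given structures.

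As $t\to0$, the covariance matrices of $X^1$ and $X^2$ over the sites tend to $\tau^2S$. Since $S$ is positive definite, $v_1$ and $v_2$ tend to $\tau^2\Delta_1$.

Now identify each part with its vector of values at the sites. Because $\mathbf 1^\top z=0$, the estimators

$$y^\top X^1-\frac{z^\top X^3}{2t},\qquad y^\top X^2+\frac{z^\top X^3}{2t}$$

satisfy the constraint in (1) for the first and second parts, respectively. They equal $1/p\pm\tau(y^\top Z+z^\top Z')+\tau t\,y^\top Z'$, so both variances tend to $\tau^2\Delta_0$. The third part has variance $O(t^2)$. Thus $\limsup_{t\to0}\operatorname{tr}V_{CK}\le2\tau^2\Delta_0$, and the lemma follows. $\square$

Place the sites on a line at abscissas $t,t^2,\dots,t^n$, numbered in that order. For $k=2,\dots,n$, take the structure $\kappa_r$ with $r=t^{k-1/2}$. As $t\to0$, each site with index less than $k$ becomes uncorrelated with all others, and the remaining sites become perfectly correlated. Therefore

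$$E_k(\lambda):=\lambda^\top R_k^0\lambda=\sum_{i<k}\lambda_i^2+T_{k-1}^2,\qquad E_n(\lambda)=|\lambda|^2. \tag{10}$$

Let $y$ be the $n$th coordinate vector, $z=\mathbf 1-ny$ and $\beta_k=1/k$. The first $n-1$ entries of $y+\beta_kz$ equal $1/k$, and its entries add up to one. Hence

$$E_k(y+\beta_kz)=1/k\qquad\text{for every }k. \tag{11}$$

It remains to choose the $\theta_k$. With $g$ as in (2), let

$$b_k=\frac{g(k-1)-g(k)}{\sqrt k}+1_{\{k=n\}}\Big\{\frac1n\sum_{i=1}^ng(i)^2\Big\}^{1/2},\qquad b=\sum_{k=2}^nb_k,\qquad\theta_k=kb_k.$$

Then $S\succeq\theta_nI$ is positive definite, and $\Delta_0=b$ by (11).

Let $\lambda$ be any real vector with $\mathbf 1^\top\lambda=1$. Summation by parts and $g(1)=1$ give

$$1=\sum_{i=1}^ng(i)\lambda_i+\sum_{k=2}^n\{g(k-1)-g(k)\}T_{k-1}.$$

Apply the Cauchy–Schwarz inequality to the first sum, and use $|T_{k-1}|\le\sqrt{E_k(\lambda)}$ in the second. This yields

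$$1\le\sum_{k=2}^nb_k\sqrt{kE_k(\lambda)}\le\big(b\,\lambda^\top S\lambda\big)^{1/2}.$$

Thus $\Delta_1\ge1/b$. Finally,

$$b\le\int_a^\infty\frac{-g'(x)}{\sqrt x}\,dx+\Big(\frac{3a}{2n}\Big)^{1/2}=\frac3{4\sqrt a}+\frac3{4\sqrt a}.$$

Lemma 3 gives $P'_n(\mathcal I_d)\ge b^{-2}\ge4a/9=\sqrt{2n/27}$. $\square$

## Appendix B: Proof of Theorem 3

Keep the value of $\epsilon$ used for $K_n$. By (8), for every $r>0$,

$$H_{\lambda^*}(r)\le K_n/k(\epsilon r)\le K_n/k(r). \tag{12}$$

**A)** Assign each site to a nearest one among the first $k(\epsilon r)$ sites. The resulting groups have diameter at most $2\epsilon r\le r$. For a probability vector $w$, the quantity $H_w(r)$ is therefore at least the sum of the squared weights of the groups, which is at least $1/k(\epsilon r)$. By (12), $H_{\lambda^*}(r)\le K_nH_w(r)$.

On the finitely many distances between sites, a nonnegative nonincreasing function is a nonnegative combination of indicators of intervals $[0,r]$ with $r>0$. Adding the corresponding inequalities proves A).

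**B)** Comparisons of this kind with covering numbers and Sobolev norms appear in Meckes (2015). By Lemma 1 and (9), it suffices to find, for each Matérn correlation matrix $R$, a size bound $N$ with $N\lambda^{*\top}R\lambda^*=O(\sqrt n)$. Rescaling does not change the order of the sites, so we may take the range to be one. The constants $c_1,c_2,\dots$ below depend only on $d$ and the smoothness.

The Matérn function is continuous, decreasing and decays exponentially. It can thus be written $\int1_{\{|h|\le r\}}dF(r)$, where $F$ has finite moments. By (12) and (5),

$$\lambda^{*\top}R\lambda^*\le K_n\int\frac{dF(r)}{k(r)}\le\frac{K_n}{k(1)}\int(1+2r)^d\,dF(r)=\frac{c_1K_n}{k(1)}. \tag{13}$$

Fix a smooth function $\psi$ equal to one on $\mathcal B(0,1)$ and to zero outside $\mathcal B(0,2)$, and put

$$\phi(s)=1-\prod_{i\le k(1)}\{1-\psi(s-s_i)\}.$$

Then $\phi=1$ at every site, and $\phi$ is supported by $k(1)$ balls of radius 2. Near any point, at most $7^d$ factors differ from one. The derivatives of $\phi$ of any fixed order are therefore bounded independently of the sites.

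The Matérn spectral density satisfies $f(\xi)\ge c_2(1+|\xi|^2)^{-m}$ for some integer $m$. By Plancherel's formula, $\int|\hat\phi|^2/f\le c_3k(1)$. Fourier inversion and the Cauchy–Schwarz inequality give

$$(\mathbf 1^\top w)^2=\Big|\sum_jw_j\phi(s_j)\Big|^2\le c_4k(1)\int\Big|\sum_jw_je^{\mathrm i\xi^\top s_j}\Big|^2f(\xi)\,d\xi=c_4k(1)\,w^\top Rw.$$

So $N=c_4k(1)$ is a size bound, and (13) concludes the proof. $\square$

## Appendix C: Proof of Theorem 4

Write the model as in (3), and put $\|h\|_j=|A_jh|$. Let $R_j$ be the correlation matrix of the $j$th structure. Let $N_j\le n$ be its size bound (4), computed from the transformed sites $A_js_i$ with $r=1$.

### Proof of A)

The vector $\bar\lambda$ does not depend on the order of the sites. We may thus apply (9) to each transformed set of sites, in its own farthest-point order. Since $T_k=1-k/n$ and $x(1-x)^2\le4/27$ on $[0,1]$,

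$$N_j\,\bar\lambda^\top R_j\bar\lambda\le(1+2\epsilon)^d\,(1+4n/27+L^2).$$

Take $\epsilon=\frac12n^{-1/(2d+1)}$ and apply Lemma 1.

For sharpness, use the single structure (10) with $k=\lceil n/3\rceil$, carried by two complementary parts $1/p\pm\tau Y$, with $Y$ as in Lemma 3. By (11), the variance ratio is in the limit at least $kE_k(\bar\lambda)\ge k(1-k/n)^2\sim4n/27$.

### Lower bounds in B)

Let $q=\min(d,3)\in\{2,3\}$, and write $n=n_1+\dots+n_q$ with each $n_u\ge\lfloor n/q\rfloor$. The $u$th transect $G_u$ consists of the points with abscissas $2,4,\dots,2n_u$ on the $u$th coordinate axis. Let $A_u$ be diagonal, with entry 1 in position $u$ and $t$ elsewhere. As $t\to0$, the structure $\kappa_1(A_uh)$ has limiting matrix given by

$$\lambda^\top R_u^0\lambda=\sum_{i\in G_u}\lambda_i^2+\Big(\sum_{i\notin G_u}\lambda_i\Big)^2.$$

Take $\theta_u=1$, so that $S\succeq I$. If $\mathbf 1^\top\lambda=1$, the $q$ sums $\sum_{i\notin G_u}\lambda_i$ add up to $q-1$. Hence $\Delta_1\ge(q-1)^2/q$.

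Let $f_u$ be the uniform probability vector on $G_u$, and choose:

- for $q=2$: $y=f_1$, $z=f_2-f_1$ and $\beta=(0,1)$;
- for $q=3$: $y=f_1+f_2-f_3$, $z=2(f_3-f_2)$ and $\beta=(0,0,1)$.

In each case, $y+\beta_uz$ agrees with $f_u$ on $G_u$, and its other entries add up to zero. Thus $\Delta_0=\sum_u1/n_u\sim q^2/n$. Lemma 3 gives

$$\liminf_{n\to\infty}P'_n(\mathcal A_d)/n\ge(q-1)^2/q^3,$$

which is $1/8$ for $q=2$ and $4/27$ for $q=3$. Together with A), this settles the case $d\ge3$.

### Upper bound in the plane

We use two classical results.

- *Ramsey's theorem.* Given $m$ and a number of colors, every sufficiently large finite set whose pairs are colored contains $m$ elements all of whose pairs have the same color.
- *The ε-net theorem* (Haussler and Welzl, 1987; Matoušek, 2002, Chapter 10). Given a probability measure on a finite set, a family of subsets of VC dimension at most $v$, and $\eta>0$, there is a set of size bounded in terms of $v$ and $\eta$ alone that meets every member of the family of measure greater than $\eta$.

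Fix $0<\eta\le1/2$. Below, $n$ is large in terms of $\eta$ only. Let $\pi$ be the probability vector with $\pi_j$ proportional to $\operatorname{tr}B_j/N_j$. By Lemma 1,

$$\frac{\operatorname{tr}V_\lambda}{\operatorname{tr}V_{CK}}\le\sum_j\pi_jN_j\,\lambda^\top R_j\lambda. \tag{14}$$

If $\lambda$ is a probability vector, the indices with $N_j<\eta n$ contribute at most $\eta n$. We discard them. If no index remains, we are done. Otherwise we renormalize $\pi$, which can only increase the remaining sum.

For each remaining $j$, let $S_j$ be a maximal set of sites whose mutual $\|\cdot\|_j$-distances exceed 2. Every site is within $\|\cdot\|_j$-distance 2 of $S_j$. Hence (4) gives $N_j\le25\,\#S_j$, and so $\#S_j\ge\eta n/25$.

*Step 1: two small sets of sites.* For $h,h'\in\mathbb R^2$, put

$$J(h,h')=\{j:\ \|h\|_j\le1\text{ and }\|h'\|_j\le1\}.$$

The quantity $\|h\|_j^2$ is linear in the symmetric matrix $A_j^\top A_j$, which is a point of $\mathbb R^3$. The sets $J(h,h')$ are thus cut out by intersections of two half-spaces, and their VC dimension is bounded by an absolute constant. There is therefore a nonempty set $\mathcal E$ of indices, of size bounded in terms of $\eta$, that meets every $J(h,h')$ of $\pi$-measure greater than $\eta$.

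For $l\in\mathcal E$, give each pair $\{s,s'\}\subset S_l$ the color $\{j\in\mathcal E:\|s-s'\|_j\le1\}$. Ramsey's theorem provides a monochromatic subset $Q_l\subset S_l$ of size $m=\lceil1/\eta\rceil$. Let $h_l$ be the difference of two distinct points of $Q_l$.

Choose $l_1,l_2\in\mathcal E$ maximizing $|\det(h_{l_1},h_{l_2})|$. If all these determinants vanish, let $l_1=l_2$ be the index of a longest vector. In both cases, using Cramer's rule in the first, each $h_l$ is a combination of $h_{l_1}$ and $h_{l_2}$ with coefficients in $[-1,1]$. Since $\|h_l\|_l>2$, it follows that

$$\|h_{l_1}\|_l>1\quad\text{or}\quad\|h_{l_2}\|_l>1\qquad\text{for every }l\in\mathcal E.$$

By monochromaticity, this remains true if $h_{l_1}$ and $h_{l_2}$ are replaced by any nonzero differences $h$ of points of $Q_{l_1}$ and $h'$ of points of $Q_{l_2}$. Thus $J(h,h')$ misses $\mathcal E$, and $\pi\{J(h,h')\}\le\eta$.

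Let $\mu_1,\mu_2$ be the uniform probability vectors on $Q_{l_1},Q_{l_2}$, and put $H_{ij}=\mu_i^\top R_j\mu_i\le1$ for $i=1,2$. Draw two points from each set, all four independently and uniformly, and call the differences $h$ and $h'$. Then $H_{1j}H_{2j}\le\Pr\{j\in J(h,h')\}$. Each difference vanishes with probability $1/m$, so

$$\sum_j\pi_jH_{1j}H_{2j}\le\eta+2/m\le3\eta. \tag{15}$$

*Step 2: the weights.* Put $x_j=N_j/n\in[0,1]$. Apply (6) and (7) to the sites $A_js_i$, with $r=1$ and $\epsilon=\eta$. Inequality (6) gives $k(\eta)/n\ge x_j-4\eta$. Inequality (7) then gives, for large $n$,

$$(\bar\lambda^\top R_j\bar\lambda)^{1/2}\le1-x_j+4\eta+\{(1+2L)/n\}^{1/2}\le1-x_j+5\eta.$$

Take

$$\lambda=\tfrac12\bar\lambda+\tfrac14\mu_1+\tfrac14\mu_2.$$

Since $H_{1j},H_{2j}\le1$, we have $\sqrt{H_{1j}}+\sqrt{H_{2j}}\le1+(H_{1j}H_{2j})^{1/4}$. The triangle inequality for the seminorm defined by $R_j$ yields

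$$(\lambda^\top R_j\lambda)^{1/2}\le\tfrac34-\tfrac12x_j+\xi_j,\qquad \xi_j=\tfrac52\eta+\tfrac14(H_{1j}H_{2j})^{1/4}.$$

The $\xi_j$ are bounded by $3/2$. By (15) and Jensen's inequality, $\sum_j\pi_j\xi_j=O(\eta^{1/4})$. The maximum of $x(3/4-x/2)^2$ on $[0,1]$ is $1/8$, attained at $x=1/2$. Including the discarded indices, the right-hand side of (14) is therefore at most

$$n\{1/8+O(\eta^{1/4})\},$$

with an absolute implied constant. Letting $n\to\infty$ and then $\eta\to0$ gives $\limsup_n P_n(\mathcal A_2)/n\le1/8$. $\square$
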